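\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Generalized Optimal Transport\\ without Empirical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand{\abstractname}{\vspace{-\baselineskip}}
\maketitle

\begin{abstract}
The sharp upper bound on a partially identified mean is often the value of a linear program over distributions with a continuum of moment restrictions. \citet{V25} shows that a penalized polynomial estimator of this value is consistent, and that it undershoots by at most nearly $n^{-1/2}$, uniformly in the data generating process. His proof combines conic duality in Banach spaces, moduli of smoothness, and a uniform Donsker theorem. We give a short proof that uses none of these. We bound the estimator from below with one fixed distribution and from above with one fixed polynomial, and obtain both from a single quadratic penalty argument. The only probabilistic input is the variance of a sample mean, and the kernels need only be continuous. We also recover the deterministic error bound, with an explicit constant.
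\end{abstract}

\section{Introduction}

When a model and the data do not determine the joint distribution of the economic variables, a researcher can still report the range of a parameter over the distributions that remain admissible. Treatment effects under imperfect compliance (\citet{BP97}) and models with multiple equilibria (\citet{GH11}) are leading cases. The \textit{Generalized Optimal Transport} (GOT) framework of \citet{V25} extends this approach to continuous variables with overlapping identified marginals and independence restrictions. It estimates the sharp upper bound by minimizing a penalized dual objective over polynomials of norm at most $\gamma_n$. The main result, Theorem 3.3 there, is that this estimator is consistent and that its downward error is uniformly of order $\gamma_n/\sqrt n$. It is deduced from a deterministic error bound, Theorem 3.2 there.

This paper proves both theorems by elementary means. The original argument controls the error in the objective over the whole ball of radius $\gamma_n$. Since the ball grows, every source of error needs a rate. The sampling rate is derived from the Sobolev regularity of the kernels, bracketing entropy (\citet{NP07}) and a uniform Donsker theorem (\citet{VW96}). The approximation rate is derived from moduli of smoothness (\citet{DT87}) and Sobolev extension. Conic duality (\citet{S01}) and exact penalization then link the objective to the sharp bound.

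Our observation is that the main theorem needs neither rate. To bound the estimator from below, we replace the maximum in its objective by an average under one optimal \emph{population} distribution. The supremum of an empirical process then never appears, and what is left is a mean of bounded independent vectors. To bound the estimator from above, we evaluate its objective at one nearly optimal polynomial. That polynomial does not change with $n$, so the law of large numbers suffices. Both objects come from penalizing the squared violation of the moment restrictions and taking one derivative. Beyond basic facts about integrals and Hilbert spaces, we use only the weak compactness of the probability measures on a compact set and the density of polynomials in $L^2$.

The individual devices have well-known precedents. Obtaining multipliers from a quadratic penalty is the method of \citet{M73}, and differentiating toward a point mass is familiar from optimal design (\citet{KW60}). Related relaxations of optimal transport appear in \citet{BSR18} and \citet{MNJ20}. The duality statement itself belongs to the theory of moment problems (\citet{I62}, \citet{S01}, \citet{ZJDS21}). Testing a perturbed program at solutions of the original one is standard in sensitivity analysis (\citet{BS00}), and \citet{JLS23} derive valid causal bounds from weak duality. Our finite-net argument is the usual one (e.g.\ \citet{J69}), and the Legendre estimate used for the deterministic bound is classical (\citet{CQ82}).

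The closest work is the revision \citet{V26}. It already lets the polynomial degree diverge at any rate, so we claim no novelty for that relaxation. It also develops inference, which we do not treat, from a lower bound on the estimation error involving primal and dual solutions of the regularized problem. Its construction continues to rest on Banach space duality and exact penalization.\footnote{Theorem numbers and comparisons of individual steps refer to the July 2025 version. Our description of the revision is based on its opening sections; we have not examined its proofs.}

Section \ref{s:setup} describes the problem, and Section \ref{s:est} states the results. Appendices \ref{a:dual} and \ref{a:main} prove the main theorem. Appendix \ref{a:rates}, on which that proof does not depend, treats the deterministic bound and a complement.

\section{Setup and identification}\label{s:setup}

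The vector $T$ takes values in a known non-empty compact set $\cT\subseteq H\equiv[-1,1]^d$, and $\cP$ is the set of Borel probability measures on $\cT$. The restrictions are indexed by a separable finite measure space $(S,\mathcal S,\nu)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $X\equiv L^2(\nu)$. A problem is described by a triple $\theta=(a,b,c)$ in $\Theta\equiv C(\cT,X)\times C(\cT)\times X$, and its sharp upper bound is
\[
\text{(GOT)}:\qquad \beta(\theta)\equiv\sup_{P\in\cP}\E_P[b],\quad\text{s.t.: }\E_P[a]=c.
\]
Here $\E_P[b]\equiv\int b\dd P$, and $\E_P[a]\in X$ is defined by $\langle\E_P[a],x\rangle=\int\langle a(t),x\rangle\dd P(t)$ for $x\in X$.

The true distribution is $\P\in\cP$, and the observed subvector is $W=T_I$, with values in the projection $\cT_I$ of $\cT$. In the statistical part of the paper, the restrictions are identified through
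\begin{equation}\label{e:AG}
a(t)=\E_\P[A(t,W)],\qquad c=\E_\P[G(W)],
\end{equation}
for known continuous maps $A:\cT\times\cT_I\to X$ and $G:\cT_I\to X$. The main theorem of \citet{V25} concerns the following two kinds of restriction. Each is indexed by $s\in H$ and uses a continuous characteristic kernel $K$.

\begin{example}[Identified marginals]\label{x:marg}
The law of $T_{I_1}$, for $I_1\subseteq I$, is imposed by $A(t,w)(s)=K(s_{I_1},t_{I_1})$ and $G(w)(s)=K(s_{I_1},w_{I_1})$.
\end{example}

\begin{example}[Independence restrictions]\label{x:ind}
Let $I_1,I_2$ be disjoint, with $I_2\subseteq I$, and write $\bar s=(s_{I_1},s_{I_2})$. Independence of $T_{I_1}$ from the observed $T_{I_2}$ is imposed by $G=0$ and
\[
A(t,w)(s)=K\big(\bar s,(t_{I_1},t_{I_2})\big)-K\big(\bar s,(t_{I_1},w_{I_2})\big).
\]
\end{example}

Several restrictions are combined by placing them on disjoint translates of $H$ and adding an atom $s^*$ at which $A=G=1$. The resulting $A$ and $G$ are continuous into $X$, because the kernels are uniformly continuous on compact sets.

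\section{Estimation}\label{s:est}

We number the assumptions and theorems like their counterparts in \citet{V25}.

\begin{ass}\label{A1}
i) $\theta\in\Theta$; ii) there is a point $s^*$ with $\nu(\{s^*\})>0$ such that $a(t)(s^*)=c(s^*)=1$ for all $t\in\cT$; iii) (GOT) is feasible.
\end{ass}

\subsection{Duality and quadratic penalization}

The estimator is built from the objective
\[
\cL(x;\theta)\equiv\langle c,x\rangle+\Big(\max_{t\in\cT}\,\{b(t)-\langle a(t),x\rangle\}\Big)^+,
\]
which is Lipschitz in $x\in X$. For a second triple $\hat\theta=(\hat a,\hat b,\hat c)\in\Theta$, not necessarily feasible, let
\[
\delta^a\equiv\max_{t\in\cT}\|\hat a(t)-a(t)\|,\qquad
\delta^b\equiv\max_{t\in\cT}|\hat b(t)-b(t)|,\qquad
\delta^c\equiv\|\hat c-c\|.
\]
For all $x\in X$ and $P\in\cP$, the Cauchy--Schwarz inequality gives
\begin{align}
\cL(x;\hat\theta)&\ge\E_P[b]-\|x\|\,\big\|\E_P[\hat a]-\hat c\big\|-\delta^b,\label{e:low}\\
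\cL(x;\hat\theta)&\le\cL(x;\theta)+\|x\|(\delta^a+\delta^c)+\delta^b.\label{e:up}
\end{align}
In \eqref{e:low} we use that a maximum is at least an average under $P$. In \eqref{e:up} we use that $f\mapsto(\max f)^+$ is $1$-Lipschitz in the supremum norm. The next result supplies the $P$ and the $x$ at which these inequalities will be applied.

\begin{theorem}\label{t:dual}
Under Assumption \ref{A1}, i) (GOT) has a solution $P^*$; ii) for every $\varepsilon>0$ there is $x\in X$ with $\langle a(t),x\rangle\ge b(t)$ for all $t\in\cT$ and $\cL(x;\theta)=\langle c,x\rangle<\beta(\theta)+\varepsilon$.
\end{theorem}

Taking $\hat\theta=\theta$ and $P=P^*$ in \eqref{e:low} gives $\cL(\cdot;\theta)\ge\beta(\theta)$. Hence $\beta(\theta)$ equals both $\inf_X\cL(\cdot;\theta)$ and the value of the linear program $\inf\{\langle c,x\rangle:\langle a(\cdot),x\rangle\ge b\}$. In particular, with $B_\gamma\equiv\{x\in X:\|x\|\le\gamma\}$,
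\[
\Delta(\theta;\gamma)\equiv\inf_{x\in B_\gamma}\cL(x;\theta)-\beta(\theta)\ \downarrow\ 0\qquad\text{as }\gamma\to\infty.
\]

\subsection{The polynomial estimator}

\begin{ass}\label{A2}
$S$ is the disjoint union of translates $H_1,\dots,H_m$ of $H$, each carrying Lebesgue measure, and a finite set $H_{m+1}$ carrying counting measure.
\end{ass}

For $J\in\mathbb N^m$, let $\mathbf P_J$ consist of those $x\in X$ that are polynomials of degree at most $J_i$ on $H_i$ for each $i\le m$.\footnote{The degree may be total or coordinatewise. The second convention gives a larger space, and our proofs cover both.} Write $\mathbf p_J$ for the orthogonal projection onto $\mathbf P_J$, and $\kappa\equiv\min_iJ_i$. For $\gamma>0$, the estimator is
\[
\beta_J(\hat\theta;\gamma)\equiv\min_{x\in B_\gamma\cap\mathbf P_J}\cL(x;\hat\theta).
\]

\subsection{Consistency and uniform validity}

We begin with the deterministic bound. Its last assertion requires smoothness.

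\begin{ass}\label{A3}
There are $r\in\mathbb N$ and $C>0$ such that, on the interior of each cube $H_i$, the functions $c$ and $a(t)$, $t\in\cT$, have Sobolev $W^{r,2}$-norm at most $C$.
\end{ass}

\begin{theorem}\label{t:det}
Let Assumptions \ref{A1} and \ref{A2} hold. For all $\hat\theta\in\Theta$, $J\in\mathbb N^m$ and $\gamma>0$,
\[
-\gamma(\delta^a+\delta^c)-\delta^b\le\beta_J(\hat\theta;\gamma)-\beta(\theta)\le\gamma(\delta^a+\delta^c+\delta^p)+\delta^b+\Delta(\theta;\gamma),
\]
where $\delta^p\equiv\|c-\mathbf p_Jc\|+\max_{t}\|a(t)-\mathbf p_Ja(t)\|$. If Assumption \ref{A3} also holds and $\kappa\ge r$, then
\[
\delta^p\le2\sqrt m\,C\,(dr)^r\kappa^{-r}.
\]
\end{theorem}

The original bound $\delta^p\le mC\tilde C\kappa^{-r}$ therefore holds with $\tilde C=2(dr)^r$. We now let $\theta=\theta(\P)$ depend on the true distribution and estimate it from a sample.

\begin{ass}\label{A4}
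i) $a$ and $c$ satisfy \eqref{e:AG} for continuous $A,G$ that do not depend on $\P$; ii) $W_1,\dots,W_n$ are independent copies of $W$; iii) $\hat b$ is a Borel function of the sample with values in $C(\cT)$; iv) $\hat a(t)=n^{-1}\sum_iA(t,W_i)$ and $\hat c=n^{-1}\sum_iG(W_i)$.
\end{ass}

The tuning parameters $\gamma_n>0$ and $J_n$ may be random and may depend on the sample. We write $\hat\beta_n\equiv\beta_{J_n}(\hat\theta;\gamma_n)$ and add a subscript $n$ to $\kappa$ and to the errors $\delta$.\footnote{$\hat\beta_n$ is measurable, since $\beta_J(\hat\theta;\gamma)$ is the minimum of $\cL(\gamma x;\hat\theta)$ over the compact set $B_1\cap\mathbf P_J$, and is thus continuous in $(\hat\theta,\gamma)$.} The following is the main theorem.

\begin{theorem}\label{t:main}
Let $\cP_0\subseteq\cP$. Suppose that i) Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold for each $\P\in\cP_0$; ii) $\delta^b_n=O_\P(\gamma_n/\sqrt n)$ uniformly over $\cP_0$; iii) $\gamma_n\to\infty$ and $\kappa_n\to\infty$ in probability under each $\P\in\cP_0$. Then, for each $\P\in\cP_0$, we have $\Delta(\theta;\gamma_n)=o_\P(1)$ and
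\begin{equation}\label{e:cons}
O_\P\Big(\frac{\gamma_n}{\sqrt n}\Big)\le\hat\beta_n-\beta(\theta)\le O_\P\Big(\frac{\gamma_n}{\sqrt n}\Big)+o_\P(1).
\end{equation}
In particular, $\hat\beta_n$ is consistent if $\gamma_n/\sqrt n=o_\P(1)$. Moreover, if $\varepsilon>0$ and $0\le\tau_n=o_\P(\sqrt n/\gamma_n)$ uniformly over $\cP_0$, then
\begin{equation}\label{e:valid}
\sup_{\P\in\cP_0}\P\Big[\tau_n\big(\hat\beta_n-\beta(\theta(\P))\big)\le-\varepsilon\Big]\to0.
\end{equation}
\end{theorem}

\begin{remark}
With $\cP_0=\cP$, this contains Theorem 3.3 of \citet{V25}. There the cost is continuous, (GOT) is feasible, and the restrictions are those of Examples \ref{x:marg} and \ref{x:ind}, with exponential or Mat\'ern kernels and the atom $s^*$. This gives i). Condition ii) is unchanged. The growth conditions there are that $\gamma_n\to\infty$, $\gamma_n/\sqrt n\to0$ and $\kappa_n/n^{1/(2r^*)}\to\infty$, uniformly in probability, where $r^*$ is the Sobolev order of the kernels. They imply iii).
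\end{remark}

\begin{remark}
Display (3) of \citet{V25} prints $\varepsilon$ where \eqref{e:valid} has $-\varepsilon$. This is a misprint: for $\tau_n=0$ the printed event is certain. The remark following that display explains that the intended claim is the absence of underestimation, which is \eqref{e:valid}.
\end{remark}

The original proof also identifies the $o_\P(1)$ term in \eqref{e:cons} with $\Delta(\theta;\gamma_n)$. This is not part of the statement of the theorem, but it too can be obtained without entropy bounds.

\begin{prop}\label{p:rem}
In Theorem \ref{t:main}, let the restrictions consist of the atom $s^*$ and of Examples \ref{x:marg} and \ref{x:ind}, with exponential or Mat\'ern kernels whose reproducing kernel Hilbert spaces lie in $W^{r^*,2}$, $r^*\in\mathbb N$. If $\kappa_n/n^{1/(2r^*)}\to\infty$ in probability, uniformly over $\cP_0$, then $\hat\beta_n-\beta(\theta)\le O_\P(\gamma_n/\sqrt n)+\Delta(\theta;\gamma_n)$ uniformly over $\cP_0$.
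\end{prop}

\appendix

\section{Estimation}

\subsection{Proof of Theorem \ref{t:dual}}\label{a:dual}

\begin{proof}
Since $\cT$ is compact, $\cP$ is compact and metrizable under weak convergence (Prokhorov's theorem). The map $P\mapsto\|\E_P[a]-c\|=\sup_{\|x\|\le1}\E_P[\langle a-c,x\rangle]$ is a supremum of continuous functions, and so is lower semicontinuous. For each $k\in\mathbb N$, the function
\[
F_k(P)\equiv\E_P[b]-\tfrac k2\,\|\E_P[a]-c\|^2
\]
therefore has a maximizer $P_k\in\cP$. Put $b_k\equiv\E_{P_k}[b]$ and $v_k\equiv\E_{P_k}[a]-c$.

Comparison with the feasible measures gives $b_k-\frac k2\|v_k\|^2\ge\beta(\theta)$. Thus $b_k\ge\beta(\theta)$ and, as $b$ is bounded, $v_k\to0$. Pass to a subsequence along which $P_k$ converges weakly to some $P^*$. By lower semicontinuity $P^*$ is feasible, and $\E_{P^*}[b]=\lim b_k\ge\beta(\theta)$. So $P^*$ solves (GOT) and $b_k\to\beta(\theta)$. This proves i).

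For ii), let $Q_t$ be the point mass at $t\in\cT$. The quadratic $u\mapsto F_k((1-u)P_k+uQ_t)$ is maximized over $[0,1]$ at $u=0$. Its derivative there is non-positive:
\[
b(t)-b_k-k\langle a(t)-c-v_k,\,v_k\rangle\le0.
\]
Hence $b(t)\le b_k+\langle a(t)-c,kv_k\rangle$ for all $t$. By Assumption \ref{A1}.ii, the function $\iota\equiv\mathbf 1_{\{s^*\}}/\nu(\{s^*\})$ satisfies $\langle a(t),\iota\rangle=\langle c,\iota\rangle=1$. Setting $x_k\equiv kv_k+(b_k-\langle c,kv_k\rangle)\iota$, we obtain
\[
\langle a(t),x_k\rangle=b_k+\langle a(t)-c,kv_k\rangle\ge b(t)\qquad\text{for all }t\in\cT,
\]
and so $\cL(x_k;\theta)=\langle c,x_k\rangle=b_k\to\beta(\theta)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{a:main}

\begin{proof}
If $\xi_1,\dots,\xi_n$ are bounded i.i.d.\ elements of a separable Hilbert space, then
\begin{equation}\label{e:var}
\E\Big\|\frac1n\sum_{i=1}^n\xi_i-\E\xi_1\Big\|^2\le\frac{\E\|\xi_1\|^2}{n},
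\end{equation}
because the cross terms vanish when the square is expanded. Fix $\P\in\cP_0$.

\medskip\noindent\textbf{Step 1: the lower bound.}
Let $P^*$ solve the population problem, and define
\[
\xi(w)\equiv\int A(t,w)\dd P^*(t)-G(w).
\]
Then $\|\xi(w)\|\le M\equiv\max_{t,w}\|A(t,w)-G(w)\|$, where $M$ does not depend on $\P$. We have $\E_{P^*}[\hat a]-\hat c=n^{-1}\sum_i\xi(W_i)$ and, by Fubini's theorem, $\E\,\xi(W)=\E_{P^*}[a]-c=0$. By \eqref{e:var}, the variable $Z_n\equiv\sqrt n\,\|\E_{P^*}[\hat a]-\hat c\|$ satisfies $\E Z_n^2\le M^2$. Inequality \eqref{e:low} with $P=P^*$ gives
\[
\hat\beta_n-\beta(\theta)\ge-\frac{\gamma_n}{\sqrt n}R_n,\qquad R_n\equiv Z_n+\frac{\sqrt n\,\delta^b_n}{\gamma_n}.
\]
By Chebyshev's inequality and condition ii), $R_n=O_\P(1)$ uniformly over $\cP_0$. This proves the left side of \eqref{e:cons}. It also proves \eqref{e:valid}: the event there implies $(\tau_n\gamma_n/\sqrt n)R_n\ge\varepsilon$, and this product is $o_\P(1)$ uniformly.

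\medskip\noindent\textbf{Step 2: the upper bound.}
Fix $\varepsilon>0$. Since $\cL(\cdot;\theta)$ is continuous and $\bigcup_J\mathbf P_J$ is dense in $X$, Theorem \ref{t:dual} yields a non-random $x\in\bigcup_J\mathbf P_J$ with $\cL(x;\theta)<\beta(\theta)+\varepsilon$. By condition iii), $x\in B_{\gamma_n}\cap\mathbf P_{J_n}$ with probability tending to one. On that event $0\le\Delta(\theta;\gamma_n)<\varepsilon$ and, by \eqref{e:up},
\begin{equation}\label{e:fixed}
\hat\beta_n-\beta(\theta)\le\varepsilon+\|x\|(\delta^a_n+\delta^c_n)+\delta^b_n.
\end{equation}
By \eqref{e:var}, $\delta^c_n=o_\P(1)$. Given $\eta>0$, uniform continuity of $A$ provides a finite set $N\subseteq\cT$ such that each $t\in\cT$ has some $t'\in N$ with $\max_w\|A(t,w)-A(t',w)\|\le\eta$. Applying \eqref{e:var} at the points of $N$,
\[
\delta^a_n\le2\eta+\max_{t'\in N}\|\hat a(t')-a(t')\|=2\eta+o_\P(1),
\]
so $\delta^a_n=o_\P(1)$ as well. As $\varepsilon$ was arbitrary, $\Delta(\theta;\gamma_n)=o_\P(1)$, and \eqref{e:fixed} gives $(\hat\beta_n-\beta(\theta)-\delta^b_n)^+=o_\P(1)$. With condition ii), this is the right side of \eqref{e:cons}.
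\end{proof}

\section{Error bounds}\label{a:rates}

\subsection{Proof of Theorem \ref{t:det}}

Let $D_k(f)$ be the $L^2(H)$-distance from $f$ to the polynomials of total degree at most $k$.

\begin{lemma}\label{l:leg}
If $f\in W^{r,2}((-1,1)^d)$ and $k\ge r\ge1$, then $D_k(f)\le(dr/k)^r\|f\|_{W^{r,2}}$.
\end{lemma}

\begin{proof}
The normalized Legendre polynomials satisfy $((1-s^2)\ell_j')'=-j(j+1)\ell_j$. Their products $\ell_\alpha(s)=\prod_i\ell_{\alpha_i}(s_i)$ form an orthonormal basis of $L^2(H)$. Writing $f_\alpha$ for the coefficients of $f$, we have $D_k(f)^2=\sum_{|\alpha|>k}f_\alpha^2$. For $g\in W^{1,2}$, integration by parts in $s_i$ leaves no boundary term and gives
\[
\int_H(1-s_i^2)\,\partial_ig\,\partial_i\ell_\alpha\dd s=\alpha_i(\alpha_i+1)\,g_\alpha .
\]
Taking $g=\ell_{\alpha'}$ shows that the functions $\partial_i\ell_\alpha/\sqrt{\alpha_i(\alpha_i+1)}$, $\alpha_i\ge1$, are orthonormal for the weight $1-s_i^2\le1$. Bessel's inequality then yields $\sum_\alpha\alpha_i(\alpha_i+1)g_\alpha^2\le\|\partial_ig\|_{L^2}^2$.

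Apply this to $g=f-q$, where $q$ has degree at most $k$ and $\partial_iq$ is the best approximation to $\partial_if$ of degree at most $k-1$. Since $g_\alpha=f_\alpha$ for $|\alpha|>k$, we get $\sum_{|\alpha|>k}\alpha_i^2f_\alpha^2\le D_{k-1}(\partial_if)^2$. Summing over $i$ and using $\sum_i\alpha_i^2\ge|\alpha|^2/d$, we find that for all $f\in W^{1,2}$ and $k\ge1$,
\[
D_k(f)\le\frac dk\max_iD_{k-1}(\partial_if).
\]
Iterate this $r$ times. Each denominator is at least $k-r+1\ge k/r$, and $D_{k-r}(\partial^\alpha f)\le\|f\|_{W^{r,2}}$ for $|\alpha|=r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:det}]
The lower bound is \eqref{e:low} with $P=P^*$, since $\E_{P^*}[a]=c$ implies $\|\E_{P^*}[\hat a]-\hat c\|\le\delta^a+\delta^c$.

For the upper bound we move the projection onto $a$ and $c$, as \citet{V25} does. If $x\in B_\gamma$, then $\mathbf p_Jx\in B_\gamma\cap\mathbf P_J$. Self-adjointness of $\mathbf p_J$ and \eqref{e:up} give
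\[
\cL(\mathbf p_Jx;\theta)=\cL\big(x;(\mathbf p_Ja,b,\mathbf p_Jc)\big)\le\cL(x;\theta)+\gamma\delta^p.
\]
A second use of \eqref{e:up} gives $\beta_J(\hat\theta;\gamma)\le\cL(\mathbf p_Jx;\hat\theta)\le\cL(x;\theta)+\gamma(\delta^a+\delta^c+\delta^p)+\delta^b$. Now take the infimum over $x\in B_\gamma$.

Finally, $\mathbf p_J$ acts separately on the $m$ cubes and is the identity on $H_{m+1}$. By Lemma \ref{l:leg} and Assumption \ref{A3}, each of the two terms of $\delta^p$ is at most $\sqrt m\,C(dr/\kappa)^r$.
\end{proof}

\subsection{Proof of Proposition \ref{p:rem}}

\begin{proof}
By Theorem \ref{t:det}, it suffices to show that $\delta^c_n$, $\delta^a_n$ and $\delta^p_n$ are $O_\P(n^{-1/2})$ uniformly. For $\delta^c_n$ this follows from \eqref{e:var}. For the other two we use kernel mean embeddings (see \citet{G12}). Let $K$ be one of the kernels and $\cH$ its reproducing kernel Hilbert space on the relevant cube. Either $K(y,y')=e^{y\cdot y'}$, or $K$ is a Mat\'ern kernel, which depends only on $y-y'$ and equals one on the diagonal. In both cases $\|K(\cdot,y)\|_\cH^2=K(y,y)\le e^d$, and
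\begin{equation}\label{e:fac}
K\big((u,v),(u,v')\big)=\rho(u)\,K\big((0,v),(0,v')\big),\qquad\text{with }\rho(u)=e^{|u|^2}\text{ or }\rho(u)=1.
\end{equation}

Only Example \ref{x:ind} contributes to $\delta^a_n$. There $a(t)-\hat a(t)=\mu_u$ with $u=t_{I_1}$, where $\mu_u\equiv\int K(\cdot,(u,v))\dd\sigma_n(v)$ and $\sigma_n$ is the empirical law of $T_{I_2}$ minus its true law. Integrating \eqref{e:fac} against $\sigma_n\otimes\sigma_n$ gives $\|\mu_u\|_\cH^2=\rho(u)\|\mu_0\|_\cH^2$. By the reproducing property, $\sup_{u,\bar s}|\mu_u(\bar s)|\le e^d\|\mu_0\|_\cH$. By \eqref{e:var}, $\E\|\mu_0\|_\cH^2\le e^d/n$. Thus $\E(\delta^a_n)^2\le m2^de^{3d}/n$.

Convergence in $\cH$ implies uniform convergence, so the inclusion $\cH\subseteq W^{r^*,2}$ has a closed graph and is bounded. On each cube, $a(t)$ and $c$ have $\cH$-norm at most $2e^{d/2}$ as functions of the coordinates on which they depend. Assumption \ref{A3} therefore holds with $r=r^*$ and with $C$ independent of $\P$. Theorem \ref{t:det} gives $\delta^p_n=O_\P(\kappa_n^{-r^*})=o_\P(n^{-1/2})$ uniformly.
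\end{proof}

\end{document}
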